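# An exact doubling scheme for the non-oriented two-dimensional bin-packing problem with a given number of bins

Claude

*Autonomous unpublished manuscript*

Clautiaux, Jouglet and El Hayek relax the non-oriented problem with a square bin to an oriented one by taking every item in both orientations. For integer sizes and a given number of bins, we turn this relaxation into an equivalence by adding auxiliary items and bins and enlarging the bin. The equivalence holds for every rectangular bin, allows some items to be non-rotatable, and also holds for the Gilmore–Gomory relaxation. The original scheme, in contrast, can lose a factor 4/3 on arbitrarily large instances. We add logarithmically many rectangles per item, and show that any exact replacement of a single item needs this many in the worst case, up to a constant factor.

**Keywords:** non-oriented bin-packing problem, lower bounds, exact reduction

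## 1. Introduction

In two-dimensional bin packing, rectangular items must be placed without overlap in as few identical bins as possible, with their sides parallel to those of the bins. The problem is written $2BP|O$ when orientations are imposed, and $2BP|R$ when quarter turns are permitted. Most bounds and exact methods were designed for $2BP|O$, so it is useful to know how to transfer them.

An instance $D$ has a bin $(W,H)$ and $n\ge1$ items $(w_i,h_i)$, all sizes being positive integers. Each item is either *fixed* or *rotatable*. Squares, and items that fit in the bin in one orientation only, are regarded as fixed. Rotatable items are written with $w_i>h_i$. Items with the same size and status have the same *type*. We put $N=\max\{W,H\}+1$ and denote the minimum number of bins by $OPT(D)$.

The main theorem of Clautiaux, Jouglet and El Hayek [7] concerns a square bin in which all rotations are permitted. It states that if $D$ fits in $z$ bins, then the oriented instance $\widehat D$ containing both orientations of every item fits in $2z$ bins. These authors note that their method can be weaker when the bin is not a square, because it ignores items that cannot be turned. Even for a square bin, the converse of their theorem is false.

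In this paper we remove both hypotheses and obtain the converse as well. For every $D$ and $z$, we build an oriented instance $D_z$, with a larger bin, such that
$$OPT(D)\le z\iff OPT(D_z)\le z+m,$$
where $m$ is explicit and independent of $z$. The instance again contains both orientations of each rotatable item, together with a device that absorbs one of them.

NP-completeness already implies that some polynomial reduction exists between the two decision problems. What is new is the form of this one. It keeps the items, treats them one at a time, and is also exact for the Gilmore–Gomory linear relaxation. One version adds $O(\log N)$ rectangles per item. Another adds a constant number of sizes per type, and remains polynomial when demands are written in binary.

Section 2 reviews earlier work. Section 3 gives the construction and proves that it is exact. Section 4 compares it with the scheme of [7], and discusses dual-feasible functions for arbitrary bins. Section 5 shows that the logarithmic size is necessary for item-by-item replacements.

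## 2. Literature review

We recall the bounds and schemes that are needed below. Iori *et al.* [13] give a complete survey.

### 2.1. Lower bounds for $2BP|O$

#### 2.1.1. Dual-feasible functions

A function $f:[0,W]\to[0,1]$ is a *dual-feasible function* (DFF) for $W$ if $\sum x_j\le W$ implies $\sum f(x_j)\le1$. Let $\mathcal F$ be a finite nonempty family of pairs $(f,g)$ of nondecreasing DFF for $W$ and $H$. By a result of Fekete and Schepers [11], every oriented instance satisfies
$$L_{\mathcal F}(D):=\max_{(f,g)\in\mathcal F}\sum_i f(w_i)g(h_i)\le OPT(D).$$
Caprara and Monaci [5] optimize over the pair $(f,g)$. The bounds of Carlier *et al.* [6] also use data-dependent functions, and were the tightest of the fast bounds tested in [17]. For a recent exact method, see [8].

#### 2.1.2. The bound of Gilmore and Gomory [12]

A *container* is a rectangle of any size that may be used once. A *pattern* is a multiset of items that can be packed in a given container in permitted orientations. An item may be repeated in a pattern. The bound $LP(D)$ is the least total weight of a nonnegative combination of bin patterns covering each item at least once. This definition also applies when some items are rotatable.

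A *fractional packing* into a list of containers gives each container a probability distribution on its patterns, so that the expected total number of occurrences of each item is one. A pattern is *used* if it has positive probability. Ordinary packings are the case where each container uses a single pattern. For an integer $z$, we have $LP(D)\le z$ if and only if $D$ has a fractional packing into $z$ bins.

### 2.2. Lower bounds for $2BP|R$

Dell'Amico *et al.* [10] cut the items into squares. Boschetti and Mingozzi [4] either shrink an item to a square or charge it the smaller of its two transformed areas.

For a square bin with all rotations permitted, Theorem 3.1 of [7] gives $OPT(\widehat D)\le2\,OPT(D)$. Each oriented bound $LB$ thus yields the bound $\lceil LB(\widehat D)/2\rceil$. For other bins, [7] fixes a trial value $z$, enlarges the bin to a square and adds $z$ dummy items. We take the doubled items, the trial value and the use of dummy items from that paper.

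Exact models usually handle rotation by a binary variable, or by a side constraint selecting one of two copies [13]. The result is then no longer an instance of $2BP|O$. Polyakovskiy and M'Hallah [16] combine such variables with DFF inequalities. They mention the quality of the bound of [7] for rectangular bins as an open issue.

## 3. An exact scheme for $2BP|R$

In this section we first attach to each rotatable item a *selector*, made of oriented *pieces* and of containers. We then use dummy items to turn all containers into identical bins.

### 3.1. The construction

Let $\widehat I$ consist of the fixed items and of two oriented copies, $(w_i,h_i)$ and $(h_i,w_i)$, of each rotatable item. Let $Q$ be the least power of two with $Q\ge8N^2$. Choose one of the following sequences $(c_0,\dots,c_k)$:
$$\text{(a)}\quad(1,2,4,\dots,Q^2),\qquad\qquad\text{(b)}\quad(1,2,Q,Q^2/2,Q^2).$$
In both cases $k=2q$, with $q\ge2$ and $c_q=Q$. The ratios $b_j=c_j/c_{j-1}$ are integers in $[2,Q]$, and $b_1=b_k=2$.

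For a rotatable item $(w,h)$, put
$$s=h+\frac wN,\qquad \eta=\frac{w}{Q^2s},\qquad \Omega=Q^2s^2 .$$
Then $1\le h<s<h+1\le N$, and the values of $s$ for different types differ by at least $1/N$. Define the *nominal* rectangles of *level* $j$ by
$$R_j=\Big(\frac{Q^2s}{c_j},\;c_js\Big)\quad(0\le j\le k),\qquad P_j=\Big(\frac{Q^2s}{c_j},\;c_{j-1}s\Big)\quad(1\le j\le k).$$
Each $R_j$ has area $\Omega$. A column of $b_j$ copies of $P_j$ tiles $R_j$, and a row of $b_j$ copies tiles $R_{j-1}$.

We write $R[\alpha,\beta]$ for the rectangle $R$ with its width stretched by $\alpha$ and its height by $\beta$. Let $\sigma_j=(1+\eta,1-\eta)$ for $j\le q$, and $\sigma_j=(1-\eta,1+\eta)$ for $j>q$.

For each $j=1,\dots,k$, the selector of the item has $b_j$ *plain* pieces $P_j$ and $b_j$ *skew* pieces $P_j[\sigma_j]$. It has the following $2k$ containers:

1. a *plain* container $R_j$ for $1\le j\le k-1$;
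2. a *skew* container $R_j[\sigma_j]$ for $1\le j\le k-1$, $j\ne q$;
3. a *middle* container $M=R_q[1+\eta,1+\eta]$;
4. two *end* containers $E=R_0[1+\eta,1]=(Q^2s+w,\,s)$ and $E'=R_k[1,1+\eta]=(s,\,Q^2s+w)$.

Two plain pieces leave room for $(w,h)$ in $E$, or for $(h,w)$ in $E'$, whereas two skew pieces leave no usable room. The plain containers will be forced to take so many plain pieces that enough remain for one end only.

Let $m$ be $2k$ times the number of rotatable items. Let $\mathcal P_z$ be the problem of packing $\widehat I$ and all the pieces, without rotation, into $z$ bins $(W,H)$ and the $m$ selector containers.

Finally, put $S=3NQ^2$. All $z+m$ containers of $\mathcal P_z$ have sides smaller than $S/2$. For each of them, say $C=(x,y)$, create two dummy items
$$U_C=(S,\,S-y),\qquad V_C=(S-x,\,y).$$
The oriented instance $D_z$ has the bin $(S,S)$. Its items are $\widehat I$, the pieces and the dummy items. Multiplying all sizes by $NQ^2$ makes them integers of order $O(N^{10})$. We keep the unscaled sizes in the proofs.

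Our main result is that no information is lost in passing to $D_z$.

**Theorem 3.1.** *For every instance $D$ and every integer $z\ge1$,*
$$OPT(D)\le z\iff OPT(D_z)\le z+m,$$
$$LP(D)\le z\iff LP(D_z)\le z+m .$$
*With sequence (a), $D_z$ has $2z+O(n\log N)$ items. With sequence (b), $m\le8n$ and $D_z$ has at most $26\tau+2$ item sizes, where $\tau$ is the number of types of $D$. In both cases $D_z$ can be computed in polynomial time, with multiplicities written in binary.*

### 3.2. Proof of exactness

Packed rectangles are *side by side* if their projections on the horizontal axis have pairwise disjoint interiors. They are *stacked* if the same holds on the vertical axis. Any two rectangles in one container are side by side or stacked. In a fractional packing, all totals below are expected values.

We first check that the dummy items reproduce the containers.

**Lemma 3.1.** *$D_z$ has a packing into $z+m$ bins if and only if $\mathcal P_z$ has a packing. The same holds for fractional packings.*

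*Proof.* The items $U_C$ and $V_C$ can be placed in a bin so that the free region is exactly $C$. This gives one direction.

Conversely, consider an ordinary or fractional packing into $p=z+m$ bins. A pattern has at most one item $U$, and there are $p$ such items. So each used pattern has exactly one.

All dummy items are wider than $S/2$. Those in one pattern are therefore stacked, and their heights sum to at most $S$. The total height of the dummy items is $pS$, so this sum equals $S$ in each used pattern. Each used pattern thus has at least one item $V$, and by counting it has exactly one.

If that item is $V_C$, with $C=(x,y)$, all non-dummy items of the pattern lie in its horizontal band of height $y$. Removing $V_C$ and closing the gap packs them into $C$. The patterns containing $V_C$ have total weight one, so they give the required distribution for $C$. □

A *full group* in a selector container is a set of $b_l$ pieces of one level $l$, all belonging to selectors of the same item type as the container. Plain and skew pieces may both occur in it. The next lemma shows that selectors of different types cannot exchange pieces.

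**Lemma 3.2.** *In any fractional packing of $\mathcal P_z$, the bins contain no piece. In every used pattern of a selector container of level $j$, the pieces form exactly one full group. This group either has level $j$ and is stacked, or has level $j+1$ and is side by side.*

*Proof.* All stretch factors lie in $[1-\delta,1+\delta]$, where $\delta=N/Q^2$, and
$$\frac{1+\delta}{1-\delta}\le1+3\delta<1+\frac1Q .$$
We obtain the following rule.

$(*)$ If one or more pieces lie side by side in a selector container, their nominal widths sum to less than $1+1/Q$ times its nominal width. The same holds for the heights of stacked pieces.

Consider a container of level $j$ with parameter $s$, and a piece of level $l$ with parameter $s'$.

Suppose that $s'>s$. Then $s'/s>1+1/N^2>1+1/Q$. If $l\le j$, the nominal width of the piece is at least $s'/s$ times that of the container. If $l\ge j+1$, the same is true of its nominal height. By $(*)$, the piece does not fit.

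Suppose that $s'=s$. If $l<j$ or $l>j+1$, one nominal side of the piece is at least twice that of the container. Hence $l\in\{j,j+1\}$. The two levels cannot occur together: relative to the container, two such pieces have nominal widths summing to $1+1/b_{j+1}$ and nominal heights summing to $1+1/b_j$.

By $(*)$ again, pieces of level $j$ are pairwise stacked and number at most $b_j$. Pieces of level $j+1$ are pairwise side by side and number at most $b_{j+1}$. So the pieces of the container's own type have total nominal area at most $\Omega$, with equality only for a full group.

Every piece, of any type, has area at least $(1-\delta^2)Q>4N^2$, so no piece fits in a bin. A full group leaves a free area of at most
$$\big((1+\eta)^2-(1-\eta^2)\big)\Omega\le3\eta\Omega=3ws<3N^2 ,$$
so no further piece can join it.

Now treat the types in decreasing order of $s$, and let the current type have $d$ items. Its pieces do not fit in containers of smaller parameter. By induction, containers of larger parameter already hold full groups. All its pieces therefore lie in its own $2kd$ containers. Their total nominal area is $2kd\,\Omega$, so every used pattern of these containers holds a full group. □

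We can now describe the room that is left for $\widehat I$.

**Lemma 3.3.** *Consider a fractional packing of $\mathcal P_z$, and a rotatable type $(w,h)$ with $d$ items. Let $e$ and $e'$ be the total numbers of plain pieces in its containers $E$ and $E'$, respectively.*

1. *Its plain, skew and middle containers hold no element of $\widehat I$.*
2. *If a used pattern of $E$ has $t\in\{0,1,2\}$ plain pieces, its elements of $\widehat I$ can be packed into $(tw/2,h)$. For $E'$, they can be packed into $(h,tw/2)$.*
3. *We have $e+e'\le2d$. In an ordinary packing, $e$ and $e'$ are even.*

*Proof.* 1. In one direction, each piece of a full group has the nominal length of the container. In the other, the pieces are lined up and share that length equally. In both directions, the mean stretch factor of the pieces is therefore at most the stretch factor of the container.

Skew pieces of a given level have factor $1+\eta$ in one direction, where plain pieces have factor 1. So a plain container holds only plain pieces. A skew container has a level $j\neq q$, hence $\sigma_j=\sigma_{j+1}$. In the direction where its factor is $1-\eta$, the skew pieces have factor $1-\eta$ and the plain pieces have factor 1. So it holds only skew pieces. Containers of both kinds are thus completely covered.

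The container $M$ is a square of side $(1+\eta)Qs$. Suppose that its group is stacked, the other case being symmetric. Each piece has width at least $(1-\eta)Qs$, and the heights sum to at least $(1-\eta)Qs$. We have $2\eta Qs=2w/Q<1$, while the elements of $\widehat I$ have sides at least 1. Such an element can neither be side by side with one of the pieces nor be stacked with all of them.

2. The two pieces in $E$ are side by side and have heights at least $s-\eta s>s-1$. Every element of $\widehat I$ in $E$ is therefore side by side with both. Delete the two vertical strips occupied by the pieces. The remaining width is
$$Q^2s+w-t\,\frac{Q^2s}{2}-(2-t)\,\frac{Q^2s+w}{2}=\frac{tw}{2}.$$
Push the elements of $\widehat I$ down as far as possible. Their upper sides are then at integer heights not exceeding $s<h+1$, and hence not exceeding $h$. The case of $E'$ is symmetric.

3. The plain pieces have total nominal area $kd\,\Omega$, of which the plain containers take $(k-1)d\,\Omega$. A piece of level 1 or $k$ has nominal area $\Omega/2$. Hence $e+e'\le2d$.

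Since $q\ge2$, the $2d$ plain pieces of level 1 lie only in containers $E$ and in plain containers of level 1. Each of the latter holds zero or two of them, so $e$ is even in an ordinary packing. The same argument at level $k$ applies to $e'$. □

*Proof of Theorem 3.1.* By Lemma 3.1, it is enough to compare $D$ with $\mathcal P_z$.

*From $D$ to $\mathcal P_z$.* The pieces of a selector can be packed into its containers in two ways.

- For each $j$, place the plain pieces of level $j$ in a row, in the plain or end container of level $j-1$. Place the skew pieces of level $j$ in a column, in the skew, middle or end container of level $j$. This leaves a free rectangle $(w,s)$ in $E$, which takes the copy $(w,h)$.
- For each $j$, place the plain pieces of level $j$ in a column, in the plain or end container of level $j$. Place the skew pieces of level $j$ in a row, in the skew, middle or end container of level $j-1$. This leaves a free rectangle $(s,w)$ in $E'$, which takes the copy $(h,w)$.

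In both cases every container receives one group, whose stretch factors do not exceed its own. Given a packing of $D$, let each selector take the copy that this packing does not use. Given a fractional packing in which item $i$ occurs as $(w_i,h_i)$ with total weight $\lambda_i$, use the second way with probability $\lambda_i$ and the first with probability $1-\lambda_i$.

*From $\mathcal P_z$ to $D$, ordinary packings.* Consider a rotatable type $(w,h)$ with $d$ items. Since $e$ is even, its containers $E$ with exactly one plain piece can be paired. By Lemma 3.3, the elements of $\widehat I$ lying in its selectors can be moved into $e/2$ new containers $(w,h)$ and $e'/2$ new containers $(h,w)$. Add empty containers $(w,h)$ to bring the total to $d$.

After doing this for all types, $\widehat I$ is packed into the $z$ bins and one new container per rotatable item. That container has exactly the size of one of the two copies of the item.

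We finish with an exchange argument of the kind used in [15]. Take a new container and the corresponding copy. If the copy lies in this container, it is alone there. Otherwise, move the whole content of the container to the place occupied by the copy. In either case, delete both the copy and the container. When all new containers have been treated, the $z$ bins hold every fixed item and one copy of every rotatable item. Hence $OPT(D)\le z$.

*From $\mathcal P_z$ to $D$, fractional packings.* By linear programming duality, there are item weights $y_i\ge0$ with $\sum_iy_i=LP(D)$ such that every bin pattern of $D$ has weight at most 1. For a rectangle $R$, let $\psi(R)$ be the largest weight of a pattern of items of $D$ for the container $R$. If some rectangles can be packed in $R$ without rotation, their values $\psi$ sum to at most $\psi(R)$. In particular, for $t\in\{0,1,2\}$,
$$\psi(tw/2,h)\le\tfrac t2\,\psi(w,h),\qquad\psi(h,tw/2)\le\tfrac t2\,\psi(h,w).$$

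We sum $\psi$ over $\widehat I$, container by container. The bins contribute at most $z$. By Lemma 3.3, the selectors of a type $(w,h)$ contribute at most
$$\tfrac e2\,\psi(w,h)+\tfrac{e'}2\,\psi(h,w)\le d\,\max\{\psi(w,h),\psi(h,w)\}.$$
Subtracting these maxima from the sum gives
$$\sum_{i\text{ fixed}}\psi(w_i,h_i)+\sum_{i\text{ rotatable}}\min\{\psi(w_i,h_i),\psi(h_i,w_i)\}\le z .$$
The term of item $i$ is at least $y_i$. Hence $LP(D)\le z$.

*Size.* With sequence (a), a rotatable item gives 2 copies, $4k$ pieces and $4k$ dummy items, where $k=2\log_2Q=O(\log N)$. With sequence (b), $k=4$, and a rotatable type gives at most $2+8+16$ sizes. The $z$ bins give $2z$ dummy items of two sizes. All sizes and multiplicities are given by the explicit formulas above. □

As in [7], the theorem converts oriented bounds into non-oriented ones.

**Corollary 3.1.** *Let $LB$ be any lower bound for $2BP|O$, and put*
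$$L_{LB}(D)=1+\max\big(\{0\}\cup\{z\in\{1,\dots,n\}:LB(D_z)>z+m\}\big).$$
*Then $L_{LB}(D)\le OPT(D)$. Moreover, $L_{OPT}(D)=OPT(D)$ and $L_{LP}(D)=\lceil LP(D)\rceil$.*

## 4. Dominance results

We first compare the two schemes where the theorem of [7] applies. With an exact oriented method, our scheme returns $OPT(D)$. The scheme of [7] can fall short by a constant factor, whatever oriented bound is used. This remains true if the two copies of an item may not share a bin, a strengthening proposed in [7]. Our examples use four-item pinwheels, of the kind used by Bansal and Khan [1] to limit rounding-based algorithms.

**Proposition 4.1.** *For each integer $p\ge1$, there are instances $D$ and $D'$, with a square bin and all rotations permitted, such that:*

1. *$\widehat D$ fits in $p$ bins, and $OPT(D)\ge2p/3$;*
2. *$\widehat{D'}$ fits in $3p$ bins with the two copies of each item in different bins, and $OPT(D')\ge5p/3$.*

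*The asymptotic worst-case loss of the scheme of [7] is thus at least $4/3$, and that of its strengthening is at least $10/9$.*

*Proof.* Let $a=3p+1$. Take the bin $(2a,2a)$ and the types $(a+t,a-t)$ for $t=1,\dots,p$. All item sides exceed $2a/3$. The interior of a packed item therefore contains one of the four points of $\{2a/3,4a/3\}^2$, and a bin holds at most four items.

Suppose that a bin holds four items, one for each point. Two items whose points lie on a horizontal line have widths summing to at most $2a$. The same holds for the heights along a vertical line. The left-hand sides of these four inequalities sum to $8a$, so all four are equalities. Since $(a\pm t)+(a\pm t')=2a$ forces $t=t'$, the four items have the same type.

Conversely, two copies $(a+t,a-t)$ and two copies $(a-t,a+t)$ fit in one bin. Place the lower left corners of the former at $(0,0)$ and $(a-t,a+t)$, and those of the latter at $(a+t,0)$ and $(0,a-t)$.

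Let $D$ have two items of each type. Then $\widehat D$ fits in $p$ bins, while a bin holds at most three of the $2p$ items of $D$.

Let $D'$ have six items of each type, divided into three pairs indexed modulo 3. Pack the unrotated copies of pair $l$ with the rotated copies of pair $l+1$. This uses $3p$ bins. In a packing of $D'$, at most $p$ bins hold four items, so $3\,OPT(D')+p\ge6p$. □

This gain needs a strong oriented bound, and we do not claim that DFF bounds perform well on $D_z$. For these bounds, arbitrary bins can be handled directly. Give each rotatable item a variable $\lambda_i\in[0,1]$, and put
$$\Phi_{f,g}(\lambda)=\sum_{i\text{ fixed}}f(w_i)g(h_i)+\sum_{i\text{ rotatable}}\big(\lambda_if(w_i)g(h_i)+(1-\lambda_i)f(h_i)g(w_i)\big),$$
$$\Lambda(D)=\min_\lambda\ \max_{(f,g)\in\mathcal F}\Phi_{f,g}(\lambda).$$
This linear program is a continuous relaxation of the DFF inequalities of [16]. Let $\Lambda^*(D)$ be the same minimum over 0–1 vectors. It is the bound obtained by evaluating $L_{\mathcal F}$ on every orientation of the items. We show that this enumeration gains little over $\Lambda$, using Beck's dyadic argument [2].

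**Proposition 4.2.** *Let $\ell=\lceil\log_22n\rceil+1$. For every bin,*
$$\Lambda^*(D)-2\ell^4\le\Lambda(D)\le\Lambda^*(D)\le OPT(D).$$
*For each $(f,g)\in\mathcal F$, $\Lambda(D)$ dominates the bound that charges each item its smallest transformed area over the permitted orientations. If the bin is a square, all rotations are permitted, and $\mathcal F$ is closed under exchanging $f$ and $g$, then $\Lambda(D)=L_{\mathcal F}(\widehat D)/2$.*

*Proof.* Clearly $\Lambda\le\Lambda^*$, and the orientations of an optimal packing show that $\Lambda^*\le OPT$. The dominance holds because a convex combination of two numbers is at least their minimum. In the square case, $\Phi_{f,g}(\lambda)=\Phi_{g,f}(\mathbf 1-\lambda)$. The convex function $\max_{\mathcal F}\Phi_{f,g}$ is then minimal when all $\lambda_i=1/2$, where it equals $L_{\mathcal F}(\widehat D)/2$.

For the first inequality we use the rounding theorem of Beck and Fiala [3], in the following form. Let $A$ have entries in $\{0,\pm1\}$ and at most $t$ nonzero entries per column. For every vector $\lambda$ with coordinates in $[0,1]$, there is a 0–1 vector $\mu$ with $\|A(\mu-\lambda)\|_\infty\le t$. Indeed, the rows with more than $t$ nonzero entries on fractional coordinates are fewer than those coordinates. These rows can thus be kept constant while one more coordinate is made integral. Once a row has at most $t$ such entries, it changes by at most $t$ in total.

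Rank the distinct widths occurring in $\widehat I$ in decreasing order, and likewise the heights. A *box* is a product of two dyadic intervals of ranks in $\{1,\dots,2^{\ell-1}\}$. Each element of $\widehat I$ lies in $\ell^2$ boxes. Each quadrant $\{\text{width}\ge x,\ \text{height}\ge y\}$ corresponds to a disjoint union of at most $\ell^2$ boxes.

Let $A$ have one row per box. Its column for a rotatable item $i$ is the incidence vector of $(w_i,h_i)$ minus that of $(h_i,w_i)$. Round an optimal $\lambda$ to $\mu$, with $t=2\ell^2$. The total weight of the copies in any quadrant changes by at most $2\ell^4$.

On the sizes that occur, $f$ and $g$ are nonnegative combinations of threshold indicators, each with coefficients summing to at most 1. Their product is therefore such a combination of quadrant indicators. Hence $\Phi_{f,g}(\mu)\le\Phi_{f,g}(\lambda)+2\ell^4$ for all $(f,g)\in\mathcal F$. □

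## 5. Size of the construction

The scheme of [7] uses two rectangles per item. We now show that no constant number is enough for an exact replacement of an item.

**Definition 5.1.** *An* exact replacement *of a rotatable item, for a given bin, is a finite multiset $G$ of oriented rectangles and a finite list $K$ of containers, all of positive real sizes, with the following property. For every multiset $X$ of fixed items, $X$ and the item fit in one bin if and only if $X\cup G$ can be packed into one bin together with the containers of $K$.*

By the proof of Theorem 3.1, the two copies and the selector built on sequence (a) form an exact replacement with $|G|+|K|=6k+2=O(\log N)$. The matching lower bound adapts the formal areas of Dehn [9]. It is in the spirit of Kenyon's logarithmic bound for tilings by squares [14].

**Proposition 5.1.** *Let $W\ge4$ and $h=\lfloor\sqrt W\rfloor$. Every exact replacement of the item $(W,h)$ for the bin $(W,W)$ satisfies*
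$$|G|+|K|\ge\tfrac1{16}\log_2W-3 .$$

*Proof.* Put $r=|G|+|K|$, $X_1=\{(W,W-h)\}$ and $X_2=\{(W-h,W)\}$. Each $X_\nu$ tiles the bin together with the item. So $X_\nu\cup G$ has a packing $\Pi_\nu$ into the bin and $K$. This packing leaves no empty unit square. Otherwise $X_\nu$, a unit square and the item would fit in one bin, although their area exceeds $W^2$.

Draw the containers of $\Pi_\nu$, including the bin, disjointly in a plane. Extend the sides of all $r+2$ rectangles of the drawing to full lines. Every uncovered cell of this grid that lies in a container has width or height less than 1.

Introduce unknowns $\omega$ and $\theta$, and one unknown for each vertical line of each drawing. There are at most $v=4r+10$ unknowns. The *formal width* of a rectangle or cell is the unknown of its right side minus that of its left side. Impose the following homogeneous equations.

- Each member of $G$ and $K$ has the same formal width in both drawings.
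- The bin has formal width $\omega$ in both drawings. The items of $X_1$ and $X_2$ have formal widths $\omega$ and $\omega-\theta$.
- Consecutive lines at distance less than 1 have equal unknowns.

Each equation has at most four nonzero coefficients, all equal to $\pm1$. The true abscissae, with $\omega=W$ and $\theta=h$, satisfy each equation with an error less than 1. Build the analogous system for heights, with unknowns $\omega'$ and $\theta'$. In it, the items of $X_1$ and $X_2$ have formal heights $\omega'-\theta'$ and $\omega'$.

Take any exact solution of each system, and define formal area as formal width times formal height. It is additive over the cells of a grid, and it vanishes on the uncovered cells of the containers. So the formal area of $G$ minus that of $K$ equals $\omega\theta'$ by $\Pi_1$, and $\theta\omega'$ by $\Pi_2$. Thus
$$\omega\theta'=\theta\omega'.$$
It follows that $(\omega,\theta)$ and $(\omega',\theta')$ cannot both range over all of $\mathbb R^2$. In one of the systems, say the first, some linear combination of the equations is therefore a nonzero form in $\omega$ and $\theta$ alone.

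Take a minimal set of equations with this property, and let $\rho$ be its size. These equations are independent, so $\rho\le v$. When the columns of $\omega$ and $\theta$ are deleted, they become dependent, while every proper subset stays independent. By Cramer's rule, the coefficients of this dependence can be taken to be signed minors of order $\rho-1$. By Hadamard's inequality, they are integers of absolute value at most $2^{\rho-1}$.

The same combination of the original equations is a nonzero form $\alpha\omega+\beta\theta$ with integer coefficients. With $\Delta=v2^{v-1}$, we get
$$|\beta|\le\Delta,\qquad|\alpha W+\beta h|<\Delta .$$
If $\alpha=0$, then $h<\Delta$. Otherwise $h^2\le W<\Delta(h+1)$, so $\Delta>h-1$. In both cases
$$\tfrac12\sqrt W\le h\le\Delta\le4^{v-1},$$
which gives $\log_2W\le16r+38$. □

## 6. Concluding remarks

For a given number of bins, the choice of orientations can be expressed by oriented rectangles alone, one item at a time. Any exact method for oriented bin packing or cutting stock therefore decides the non-oriented problem without modification. This also holds when some orientations have already been fixed, as they are during an enumeration.

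Our results are theoretical. The instances $D_z$ have large sizes, and we have not tested them computationally. They also depend on $z$ and need $m$ extra bins, so the reduction does not transfer approximation ratios. We do not know whether an exact item-by-item scheme can keep the original bin and avoid the trial value.
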